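\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\hh}{\mathrm h}
\newcommand{\rr}{\mathrm r}

\title{Decentralized Proportional Control of a Weakly Coupled Triangular Lattice of Loop Thermosyphons:\\ From Global Stability to the Emulation of Arbitrary Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study loop thermosyphons that are arranged on a triangular lattice and exchange momentum and heat with their neighbors. Each loop carries a proportional controller with a constant set point, acting on its own horizontal temperature difference. The two couplings are assumed to be weak and of comparable strength. If every gain exceeds the local Rayleigh number by a fixed margin, and the gains and set points are bounded, then the system has a globally exponentially stable equilibrium. If the gains may fall below this bound by a fixed margin, however small, then the same controllers can produce arbitrary dynamics. More precisely, given a flow on a closed manifold, every sufficiently large patch of the lattice can be tuned to have a locally attracting invariant manifold on which the motion, after rescaling time, is as close to that flow as desired in the $C^1$ sense. The physical parameters are not adjusted, and the required weakness of the coupling depends neither on the flow nor on the accuracy. In particular, open sets of controller settings yield uniformly hyperbolic attractors with any prescribed number of positive Lyapunov exponents.
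\end{abstract}

\noindent\textbf{keywords:} Loop thermosyphon; triangular lattice; decentralized control; proportional control; hyperchaos; realization of vector fields; invariant manifold; Lyapunov stability

\section{Introduction}\label{sec1}

Interconnected natural circulation loops transport heat without pumps. They are also a demanding test case for large-scale nonlinear control, since each loop obeys Lorenz-type equations and can be chaotic on its own \cite{Wu}. Dey and Wu \cite{DW1} considered three loops, each in contact with the other two. They found two positive Lyapunov exponents numerically, and they derived bounds on the gains above which local proportional controllers bring all the flows to rest. In this paper we repeat their triangle until it tiles a region of the plane, and we ask which dynamics such controllers can produce.

Let $\Gamma$ be a finite set of sites of the triangular lattice with unit edges, and write $i\sim j$ for adjacent sites of $\Gamma$. With one loop at each site, the closed-loop equations of \cite{DW1} become
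\begin{equation}\label{sys}
\begin{cases}
\dot x_i=p\big\{(y_i-x_i)-\sum_{j\sim i}\gamma_{ij}(x_i-x_j)\big\}\\[2pt]
\dot y_i=R_ix_i-x_iz_i-k_i(y_i-r_i)\\[2pt]
\dot z_i=x_iy_i-z_i-\sum_{j\sim i}\eta_{ij}(z_i-z_j),
\end{cases}\qquad i\in\Gamma .
\end{equation}
The symbols have the following meaning.

\medskip
\noindent\begin{tabular}{p{0.14\linewidth}p{0.78\linewidth}}
$x_i$ & Mean fluid velocity in loop $i$.\\
$y_i,\ z_i$ & Horizontal and vertical temperature differences in loop $i$.\\
$p,\ R_i$ & Prandtl-type parameter, and Rayleigh number of loop $i$.\\
$\gamma_{ij},\ \eta_{ij}$ & Momentum and thermal coupling at a contact, symmetric in $i$ and $j$.\\
$k_i,\ r_i$ & Gain and constant set point of the controller $u_i=-k_i(y_i-r_i)$.
\end{tabular}
\medskip

\noindent The product $k_ir_i$ can also be read as a constant disturbance in the $y_i$-equation. Throughout the paper we fix $p>0$, $0<R_-\le R_+$ and $K\ge1$. We call \eqref{sys} a \emph{$\delta$-network} if
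\begin{equation}\label{class}
R_i\in[R_-,R_+],\qquad \gamma_{ij},\,\eta_{ij}\in[\delta/K,\delta]\quad\text{for all } i\sim j .
\end{equation}
Identical loops with identical contacts are included. The physical parameters in \eqref{class} are given, and the designer chooses only $k_i$ and $r_i$.

Earlier work on these controllers is mainly concerned with stabilization. Gain bounds for zero set points are proved in \cite{DW1} for the triangle and in \cite{DW2} for tandems of any length. As the coupling tends to zero, these bounds reduce to $k_i>R_i$. They do not involve the thermal coupling, and they give no information on smaller gains.

That a single family of dissipative systems can contain all finite-dimensional dynamics is known in other settings, through the method of realization of vector fields. Pol\'a\v cik \cite{Po} and Dancer and Pol\'a\v cik \cite{DP} treated parabolic equations whose nonlinearity is chosen to suit the target. Vakulenko \cite{Va1} and Vakulenko and Radulescu \cite{VR} treated neural and gene networks whose interaction matrix is chosen to suit the target. The closest result in spirit is \cite{Va2}, where the sources and the diffusion coefficients of a reaction--diffusion system are adjusted. Lattices built specially to have hyperbolic attractors appear in \cite{Ku}. In \eqref{sys} the nonlinearity and the interactions are both fixed, and the interactions are symmetric, planar and of nearest-neighbor type. Directed interactions have to be created by the local controllers.

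The paper has two main contributions. Both hold for any margin $\sigma>0$, provided that $\delta$ is below a threshold that does not depend on $\Gamma$.
\begin{itemize}
\item[(i)] If $k_i\ge R_i+\sigma$ and the gains and set points obey a fixed bound, then \eqref{sys} has a globally exponentially stable equilibrium (Theorem \ref{thm:above}).
\item[(ii)] If we require only $k_i>R_i-\sigma$, then every $\delta$-network containing a large enough disc can be tuned to approximate any given flow on a closed manifold (Theorem \ref{thm:main}). The approximation holds on a locally attracting invariant manifold after rescaling time. The size of the disc depends on the target, but the threshold for $\delta$ and the bounds on $k_i$ and $r_i$ do not. Robust hyperchaos of every order follows (Corollary \ref{cor}).
\end{itemize}

For (ii) we turn the lattice into an analog computer. A loop tuned to a fold bifurcation has one slow variable. When a third loop lies between two such loops, its set point can be chosen so that the momentum signal and the heat signal cancel in one direction only. Chains of these links act as one-way wires. Since $\delta$ is fixed, the wires leak into one another, and the main work is to make this leakage negligible by spreading the circuit out.

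Several ingredients are borrowed. Successive slow--fast reductions are the basic tool of the realization method. The quadratic model of weakly connected folds is described in \cite{HI}. Computing vector fields with circuits goes back to Shannon \cite{Sh}, and our crossing is the arithmetic version of a planar Boolean crossover \cite{Mc}.

Section \ref{sec2} treats gains above the bound. Section \ref{sec3} shows that planar quadratic circuits approximate all flows. Section \ref{sec4} builds these circuits inside \eqref{sys} and proves the main theorem. Section \ref{sec5} contains concluding remarks.

\section{Global Stability Above the Gain Bound}\label{sec2}

We first describe the equilibria. For a vector of velocities $\bar x$, define $\bar y$ and $\bar z$ by
\begin{equation}\label{bar}
\bar y_i=\bar x_i+\sum_{j\sim i}\gamma_{ij}(\bar x_i-\bar x_j),\qquad
\bar z_i+\sum_{j\sim i}\eta_{ij}(\bar z_i-\bar z_j)=\bar x_i\bar y_i .
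\end{equation}
By the maximum principle the second equation has a unique solution, and $\max|\bar z_i|\le\max|\bar x_i\bar y_i|$. Hence, if the $\bar x_i$ are bounded, then $\bar y_i=\bar x_i+O(\delta)$ and $\bar z_i=\bar x_i^2+O(\delta)$, uniformly in $\Gamma$. The point $(\bar x,\bar y,\bar z)$ is an equilibrium exactly when
\begin{equation}\label{setpoint}
r_i=\bar y_i-(R_i-\bar z_i)\bar x_i/k_i,\qquad i\in\Gamma .
\end{equation}
In that case the deviation $X$ from the equilibrium, with components $X_i=(\xi_i,\upsilon_i,\zeta_i)$, satisfies
\begin{equation}\label{dev}
\dot X=\cL X+Q(X),\qquad Q(X)_i=(0,\,-\xi_i\zeta_i,\,\xi_i\upsilon_i)^\top .
\end{equation}
The Jacobian $\cL$ is the block diagonal matrix with blocks
\begin{equation}\label{J}
J_i=\begin{bmatrix}-p&p&0\\ R_i-\bar x_i^2&-k_i&-\bar x_i\\ \bar x_i&\bar x_i&-1\end{bmatrix},
\end{equation}
plus a matrix of norm $O(\delta)$ that connects only equal or adjacent loops. Its block for $i\sim j$ is $\operatorname{diag}(p\gamma_{ij},0,\eta_{ij})$. Norms of vectors and matrices are Euclidean unless stated otherwise.

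\begin{theorem}\label{thm:above}
For all $\sigma,B>0$ there is $\delta_1>0$, depending only on $p,R_\pm,\sigma,B$, with the following property. If $\delta\le\delta_1$, $R_i+\sigma\le k_i\le B$ and $|r_i|\le B$ for all $i$, then every $\delta$-network \eqref{sys} has a globally exponentially stable equilibrium.
\end{theorem}

\begin{proof}
On the cube $|\bar x_i|\le(B^2+1)^{1/3}$, equation \eqref{setpoint} takes the form
\[
(k_i-R_i)\bar x_i+\bar x_i^3=k_ir_i+O(\delta),
\]
where the error is continuous in $\bar x$. The left side is an increasing homeomorphism of the line. For small $\delta$, inverting it gives a continuous map of the cube into itself, so Brouwer's theorem provides an equilibrium.

Put $c_i=2k_i-R_i+\bar x_i^2>0$ and consider the Lyapunov function
\[
V=\frac12\sum_i\Big(\frac{c_i}{p}\xi_i^2+\upsilon_i^2+\zeta_i^2\Big).
\]
The cubic terms in $\dot V$ cancel, and completing squares gives
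\[
\dot V=-\sum_i\Big[\big(k_i-R_i+\tfrac34\bar x_i^2\big)\xi_i^2+k_i(\upsilon_i-\xi_i)^2+\big(\zeta_i-\tfrac12\bar x_i\xi_i\big)^2\Big]+O(\delta)\|X\|^2 .
\]
The brackets are uniformly positive definite. Thus $\dot V\le-cV$ with $c>0$ when $\delta$ is small.
\end{proof}

Above the bound, constant set points can therefore only move the equilibrium. The rest of the paper concerns gains slightly below the bound.

\section{Emulation of Flows by Planar Circuits}\label{sec3}

Let $G$ be a $C^1$ vector field on an open subset of $\mathbb R^n$, and let $\cY$ be a compact invariant $C^1$ submanifold without boundary. We call $\cY$ \emph{normally attracting} if there is $t>0$ such that, at each point of $\cY$, the derivative of the time-$t$ map induces a map on $\mathbb R^n/T\cY$ whose norm is less than $1$ and less than the smallest stretching factor on $T\cY$. Such a manifold attracts a neighborhood of itself exponentially. Moreover, every field that is $C^1$-close to $G$ near $\cY$ has a normally attracting manifold that is $C^1$-close to $\cY$; see \cite[Theorem 4.1]{HPS}.

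A \emph{target} $(\cX,F,\varepsilon)$ consists of a closed connected smooth Riemannian manifold $\cX$, a $C^1$ vector field $F$ on $\cX$, and a number $\varepsilon>0$. We say that $G$ \emph{emulates} the target if there exist
\begin{itemize}
\item a normally attracting invariant manifold $\cY$ of $G$,
\item a smooth map $\pi$ from a neighborhood of $\cY$ to $\cX$ that restricts to a $C^1$ diffeomorphism $\cY\to\cX$, and
\item a constant $\Theta>0$, which rescales time,
\end{itemize}
such that
\begin{equation}\label{emul}
\big\|\,\Theta\,(D\pi\cdot G)\circ(\pi|_{\cY})^{-1}-F\,\big\|_{C^1(\cX)}<\varepsilon .
\end{equation}
The following lemma collects the invariant manifold theory that we need.

\begin{lemma}\label{lem:mfd}
Fix a target.
\begin{itemize}
\item[(a)] Emulation is preserved by invertible affine changes of coordinates, by positive rescaling of time, and by perturbations of $G$ that are sufficiently $C^1$-small near $\cY$.
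\item[(b)] Consider a smooth system $\dot q=f(q,Z)$, $\nu^2\dot Z=g(q,Z,\nu)$. Suppose that, for $q$ in an open set, $g(q,Z_0(q),0)=0$ with $Z_0$ smooth, and that $D_Zg(q,Z_0(q),0)$ is Hurwitz. If $f(q,Z_0(q))$ emulates the target, then so does the system for all small $\nu>0$.
\item[(c)] Consider a sequence of smooth systems
\[
\dot q=\tau_nf_n(q,Z),\qquad \dot Z=A_nZ+\tau_ng_n(q,Z),\qquad 0<\tau_n\to0,
\]
where the dimension of $q$ is fixed and that of $Z$ is arbitrary. Suppose that $\|e^{tA_n}\|\le Ce^{-t/C}$ for $t\ge0$, and that $f_n,g_n$ are bounded in $C^2$ on each ball about the origin, all uniformly in $n$. Suppose also that $f_n(\cdot,0)$ converges locally in $C^1$ to a field that emulates the target. Then the $n$-th system emulates the target for all large $n$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a) only the last assertion needs proof. We keep $\pi$ and $\Theta$. By persistence of $\cY$, the map $(\pi|_\cY)^{-1}$ changes little in $C^1$. So does $D\pi\cdot G$, and hence the strict inequality \eqref{emul} survives.

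In (b), Fenichel's theorem \cite{Fe} gives, over any compact set, a locally invariant graph $Z=Z_\nu(q)$ with $Z_\nu\to Z_0$ in $C^1$. The rate of contraction normal to the graph is of order $\nu^{-2}$, while the rates along it are bounded.

In (c), cut off $f_n$ and $g_n$ outside a large ball. The Lyapunov--Perron construction \cite[Section 6.1]{He} gives an invariant $C^1$ graph $Z=Z_n(q)$ with $\|Z_n\|_{C^1}=O(\tau_n)$. This construction holds in Banach spaces and uses only the stated bounds, so the dimension of $Z$ plays no role. The variational equation for $Z-Z_n(q)$ has matrix $A_n+O(\tau_n)$. Hence the normal rate of contraction is bounded below, while the rates along the graph are $O(\tau_n)$.

In both cases the field on the graph, written in the coordinate $q$, emulates the target by (a). Let $\cY$ be the corresponding manifold. The linearized flow on the normal quotient of $\cY$ in the full space is block triangular. One diagonal block is normal to $\cY$ within the graph, and the other is normal to the graph. Both blocks decay exponentially, in absolute terms and relative to $T\cY$, and the off-diagonal block adds a factor that grows at most linearly in time. So $\cY$ is normally attracting in the full space. Finally, we compose $\pi$ with the projection $(q,Z)\mapsto q$.
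\end{proof}

By the \emph{honeycomb} we mean the graph of the regular hexagonal tiling of the plane.

\begin{lemma}\label{lem:circuit}
For every target there are a finite oriented subgraph $H$ of the honeycomb and a system
\begin{equation}\label{circuit}
\dot U_v=b_v+\theta_vU_v-U_v^2+\sum_{v'\to v}\omega_{vv'}U_{v'},\qquad v\text{ a vertex of }H,
\end{equation}
with $\omega_{vv'}\neq0$ on every edge, that emulates the target.
\end{lemma}

\begin{proof}
\emph{Step 1: a polynomial field.} Embed $\cX$ in some $\mathbb R^n$, let $\pi$ be the nearest point projection, and let $F_1$ be a smooth field with $\|F_1-F\|_{C^1}<\varepsilon$. Under the field $F_1(\pi\xi)-A(\xi-\pi\xi)$, the distance to $\cX$ decays exactly like $e^{-At}$. So this field emulates the target when the constant $A$ is large. By the Weierstrass theorem and Lemma \ref{lem:mfd}(a), some polynomial field $P$ on $\mathbb R^n$ does too. Fix a ball whose interior contains the corresponding invariant manifold.

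\emph{Step 2: a circuit.} A circuit is an acyclic directed graph with $n$ sources, which carry the values $\xi_1,\dots,\xi_n$. Every other node $v$ is a gate, whose value $U_v$ solves
\[
U_v=s_v+c_vU_v^2,\qquad s_v=b_v+\sum_{v'\to v}\omega_{vv'}U_{v'} .
\]
Gates with $c_v=0$ form affine combinations. For small $c_v\ne0$ we take the root near $s_v$. Then the affine combination $(U_v-s_v)/c_v$ equals $U_v^2$, which tends to $s_v^2$ in $C^1$ on bounded sets as $c_v\to0$. Products are differences of squares. Hence there is a circuit whose $n$ outputs form a field $\tilde P$ that is as close to $P$ as we wish in $C^1$ on the ball, with $|c_vU_v|\le1/4$ at every gate. We choose it so that $\tilde P$ emulates the target. By inserting affine gates, we arrange that each node has total degree at most three, and that sources and outputs have degree one.

\emph{Step 3: planarity.} Draw the circuit in a rectangle, with all edges running from left to right and with only simple crossings. Place the sources on the left side and the outputs on the right side, in the same vertical order. Where two signals $s$ and $s'$ cross, proceed as follows. Split each signal into an inner and an outer copy. Add the two inner copies, and split the sum. Subtract each outer copy from the neighboring copy of the sum. This produces $s'$ on the side where $s$ entered, and $s$ on the side where $s'$ entered. The modification removes the crossing, uses gates of degree three, and preserves the left-to-right order. The circuit therefore stays acyclic.

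Now join the $i$-th output to the $i$-th source, using nested arcs above the rectangle. The result is a planar graph of maximum degree three. Every such graph has a subdivision that is a subgraph $H$ of the honeycomb, as one sees by tracing a plane drawing on a fine honeycomb. At each subdivision vertex we put a gate that copies its input.

\emph{Step 4: dynamics.} Let $\dot\xi_i$ be the value of the gate that feeds the $i$-th source, and let each gate obey $\nu^2\dot U_v=-U_v+s_v+c_vU_v^2$. At the circuit values, the Jacobian of these right sides with respect to the gates is triangular, with diagonal entries at most $-1/2$. The reduced field is $\tilde P$. By Lemma \ref{lem:mfd}(b), the system emulates the target for some $\nu>0$. By Lemma \ref{lem:mfd}(a) we may perturb it so that each edge has a nonzero weight and each node has a nonzero quadratic coefficient. Rescaling each variable by a nonzero factor gives \eqref{circuit}.
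\end{proof}

In the lattice we shall prescribe the signs of the interactions but not their sizes. To allow for this, we add a node in the middle of each edge. A \emph{layout} is a finite oriented subgraph $H$ of the honeycomb, with a sign attached to each half of each edge. Its \emph{hubs} are the vertices and edge midpoints of $H$. Its \emph{wires} are the oriented half-edges $\beta\to\alpha$.

\begin{lemma}\label{lem:layout}
For every target there is a layout with the following property. Let $M_\alpha,c_\alpha>0$ be given for each hub, and let a nonzero number $W_{\alpha\beta}$ with the sign of the wire be given for each wire $\beta\to\alpha$. Then there are numbers $\hat b_\alpha,\hat\theta_\alpha$ such that the following system emulates the target:
\begin{equation}\label{hubs}
M_\alpha\dot q_\alpha=\hat b_\alpha+\hat\theta_\alpha q_\alpha-c_\alpha q_\alpha^2+\sum_{\beta\to\alpha}W_{\alpha\beta}q_\beta .
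\end{equation}
\end{lemma}

\begin{proof}
Take $H$ and \eqref{circuit} from Lemma \ref{lem:circuit}. For an edge $v'\to v$ with midpoint $e$, give $v'\to e$ the positive sign and give $e\to v$ the sign of $\omega_{vv'}$. Put
\[
t_v=\frac{M_v}{c_v},\qquad d_e=\frac{W_{ve}W_{ev'}t_{v'}}{M_vt_v\,\omega_{vv'}}>0 .
\]
Choose $\hat b_v=\nu^2M_vt_vb_v$, $\hat\theta_v=\nu M_v\theta_v$, $\hat b_e=0$ and $\hat\theta_e=-d_e/\nu$. With $q_v=\nu t_vU_v$, $q_e=\nu^2U_e$ and the time variable $\nu t$, system \eqref{hubs} becomes
\begin{align*}
\dot U_v&=b_v+\theta_vU_v-U_v^2+\frac1{M_vt_v}\sum_{e\to v}W_{ve}U_e,\\
\nu^2M_e\dot U_e&=-d_eU_e+W_{ev'}t_{v'}U_{v'}-\nu^3c_eU_e^2 .
\end{align*}
The reduced system is \eqref{circuit}, so Lemma \ref{lem:mfd}(b) applies.
\end{proof}

\section{Arbitrary Dynamics Below the Gain Bound}\label{sec4}

Fix $\sigma>0$. In this section the constants $c,C,c_1,C_1$, and those implied by $O(\cdot)$, depend only on $p,R_\pm,K,\sigma$. In particular they are independent of $\Gamma$, of the layout, and of the parameters $\delta,\lambda,L$ used below. Choose $a>0$ and $\Lambda$ by
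\[
a^2=\min\Big\{\frac12,\ \frac\sigma4,\ \frac{R_-}{8K^2}\Big\},\qquad \Lambda=\frac{8K^4R_+}{R_-}.
\]
We begin with a single block \eqref{J}, dropping the index and the bar.

\begin{lemma}\label{lem:loop}
If $k>R$, then $J$ is Hurwitz for every $x$. If $0<|x|\le a$ and $k=R-3x^2$, then $J$ has a simple zero eigenvalue and two eigenvalues with negative real part. In this case its right and left null vectors are
\[
\varphi=(1,1,2x)^\top,\qquad \ell=\frac1\mu\Big(\frac{R-2x^2}{p},\,1,\,-x\Big),\qquad \mu=1-2x^2+\frac{R-2x^2}{p}>0,
\]
and they satisfy $\ell\varphi=1$ and $\ell Q(\varphi)=-3x/\mu$.
\end{lemma}

\begin{proof}
The characteristic polynomial is $s^3+a_2s^2+a_1s+a_0$, where
\[
a_2=p+k+1,\qquad a_1=p(k-R)+p+k+(1+p)x^2,\qquad a_0=p(k-R+3x^2).
\]
If $k>R$, all the coefficients are positive. Also $a_2a_1>a_0$, because $a_2>1+p$ and $(1+p)^2>3p$. So $J$ is Hurwitz. If $k=R-3x^2$, then $k>0$, $a_0=0$ and $a_1=p\mu>0$. The remaining formulas follow by substitution.
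\end{proof}

We call a loop of the second kind \emph{critical}. Suppose that two critical loops $v$ and $v'$ have a common neighbor $j$ with $k_j>R_j$. Eliminating loop $j$ produces, to leading order, an influence $\delta^2w(v,v')$ of $v'$ on $v$, where
\begin{equation}\label{w}
w(v,v')=-\delta^{-2}\,\ell_v\,\operatorname{diag}(p\gamma_{vj},0,\eta_{vj})\;J_j^{-1}\operatorname{diag}(p\gamma_{jv'},0,\eta_{jv'})\,\varphi_{v'} .
\end{equation}
The next lemma makes this influence one-directional, with either sign.

\begin{lemma}\label{lem:link}
There are constants $k_*>R_+$ and $c_1,C_1>0$ with the following property. Let $k_j=k_*$, and let $(\bar x_{v'},\bar x_v)$ be one of the pairs
\[
(a,-a),\qquad(-a,a),\qquad(a,a/\Lambda),\qquad(a/\Lambda,a).
\]
Then there is a value $\bar x_j$ with $|\bar x_j|\le C_1$ for which $w(v',v)=0$ and $c_1\le|w(v,v')|\le C_1$. Moreover, $w(v,v')$ is positive for the first three pairs and negative for the fourth.
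\end{lemma}

\begin{proof}
Write $x=\bar x_v$, $x'=\bar x_{v'}$, $s=\bar x_j$, and $(g,h,g',h')=\delta^{-1}(\gamma_{vj},\eta_{vj},\gamma_{jv'},\eta_{jv'})\in[1/K,1]^4$. The first and third components of $-J_j^{-1}(pg',0,2x'h')^\top$ are
\[
\xi=\frac{(k_j+s^2)g'-2sx'h'}{k_j-R_j+3s^2},\qquad \zeta=s(2\xi-g')+2x'h',
\]
and
\begin{equation}\label{wexact}
\mu_vw(v,v')=(R_v-2x^2)g\,\xi-xh\,\zeta .
\end{equation}
As $k_j\to\infty$ we have $\xi\to g'$. Exchanging the roles of $v$ and $v'$ as well, we find that
\[
\mu_vw(v,v')\to P-xhg's,\qquad \mu_{v'}w(v',v)\to P'-x'h'g\,s,
\]
uniformly in the parameters for bounded $s$. Here
\[
P=(R_v-2x^2)gg'-2xx'hh',\qquad P'=(R_{v'}-2x'^2)gg'-2xx'hh' .
\]
By the choice of $a$, both $P$ and $P'$ lie in $[R_-/(2K^2),\,2R_+]$.

The second limit is affine in $s$, with slope bounded away from zero. It vanishes at the bounded value $s_0=P'/(x'h'g)$. At $s_0$ the first limit equals
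\[
P-\frac{x}{x'}\,\frac{hg'}{h'g}\,P',\qquad\text{where } K^{-2}\le\frac{hg'}{h'g}\le K^2 .
\]
This number is at least $R_-/(4K^2)$ if $x/x'$ is $-1$ or $1/\Lambda$. It is at most $-2R_+$ if $x/x'=\Lambda$. For a sufficiently large fixed $k_*$, the intermediate value theorem gives a zero $s$ of $w(v',v)$ close to $s_0$. There $w(v,v')$ has the stated sign and is bounded away from zero and infinity.
\end{proof}

We now place a layout in a $\delta$-network. Let $L\ge4$ be even. Dilate the honeycomb so that its vertices are lattice sites and its edges are lattice segments of length $4L$. Assume that all lattice sites on the layout belong to $\Gamma$.

The sites on the honeycomb at even distance from the ends of their edge are called \emph{stations}. A wire $\beta\to\alpha$ passes through stations $\beta=v_0,v_1,\dots,v_L=\alpha$, and we call $v_1,\dots,v_{L-1}$ its \emph{repeaters}. Two consecutive stations of a wire have exactly one common neighbor, their \emph{mediator}. Let $\mathcal V$ be the set of all hubs and repeaters. We choose the operating point as follows.
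\begin{itemize}
\item Put $\bar x=a$ at each hub and $\bar x_{v_j}=(-1)^ja$ along each wire, except that $\bar x_{v_{L-1}}=a/\Lambda$ on a wire with negative sign.
\item At the mediator of $v'=v_{j-1}$ and $v=v_j$, take $\bar x$ from Lemma \ref{lem:link}. At all remaining loops put $\bar x=0$.
\item For $i\notin\mathcal V$ put $k_i=k_*$. For $v\in\mathcal V$ put $k_v=R_v-3\bar x_v^2+\delta\kappa_v$, where $|\kappa_v|\le\kappa_*$. The constant $\kappa_*$ and the corrections $\kappa_v$ are chosen below.
\item Define $\bar y$, $\bar z$ and the set points by \eqref{bar} and \eqref{setpoint}.
\end{itemize}
For $v\in\mathcal V$, the quantities $J_v,\varphi_v,\ell_v,\mu_v$ and $w$ always refer to $\kappa_v=0$. Along a wire we write $w_j=w(v_j,v_{j-1})$. By Lemma \ref{lem:link}, the product $w_1\cdots w_L$ has the sign of the wire.

At each $v\in\mathcal V$ write $X_v=q_v\varphi_v+Y_v$ with $Y_v\in\ker\ell_v$. Let $Y$ consist of the $Y_v$ together with the full states of the loops outside $\mathcal V$. This change of coordinates and its inverse are uniformly bounded, and from now on we work in the coordinates $(q,Y)$. Then
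\[
\cL=\begin{bmatrix}\cL_{11}&\cL_{12}\\ \cL_{21}&\cL_{22}\end{bmatrix}
=\begin{bmatrix}0&0\\0&J_{22}\end{bmatrix}+\mathcal E,\qquad \|\mathcal E\|=O(\delta).
\]
By Lemma \ref{lem:loop}, $J_{22}$ is block diagonal, with blocks in a fixed compact set of Hurwitz matrices. The matrix $\mathcal E$ connects only equal or adjacent loops. The static interaction of the critical loops is described by the Schur complement
\[
S=\cL_{11}-\cL_{12}\cL_{22}^{-1}\cL_{21}.
\]
Let $\rho(v,v')$ be the least number of steps between consecutive stations needed to go from $v$ to $v'$. These steps may use the whole honeycomb, including edges outside the layout.

\begin{lemma}\label{lem:schur}
For small $\delta$ we have $S_{vv}=\delta(\chi_v-\kappa_v)/\mu_v+O(\delta^2)$. Here $\chi_v$ does not depend on $\kappa$, and the constant $\kappa_*$ can be fixed so that $|\chi_v|\le\kappa_*-1$. Furthermore,
\begin{equation}\label{DNE}
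\delta^{-2}S=-D+N+E ,
\end{equation}
where $D$ is diagonal, the only nonzero entries of $N$ are the entries $N_{v_jv_{j-1}}=w_j$ along the wires, and $E$ has zero diagonal and satisfies $|E_{vv'}|\le(C\delta^{c})^{\rho(v,v')}$.
\end{lemma}

\begin{proof}
The entry $(\cL_{11})_{vv}$ is the sum of $-\delta\kappa_v/\mu_v$ and a term of order $\delta$ that does not involve $\kappa$ or $\kappa_*$. This defines $\chi_v$ and then $\kappa_*$. The rest of $S$ is $O(\delta^2)$.

Expand $\cL_{22}^{-1}$ in a Neumann series about $J_{22}^{-1}$. The term of $S$ with $n$ factors from $\mathcal E$ has norm at most $(C\delta)^n$, and it connects only loops at lattice distance at most $n$. If $\rho(v,v')=1$, then the lattice distance is two, and the only term with $n=2$ passes through the mediator. Thus $S_{vv'}=\delta^2w(v,v')+O(\delta^3)$. Since the backward coefficients vanish by Lemma \ref{lem:link}, we get $E_{vv'}=O(\delta)$.

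If $\rho=\rho(v,v')\ge2$, then the Euclidean distance between $v$ and $v'$ is at least $\max\{3,c\rho\}$. Indeed, it equals $2\rho$ on a common edge, and it is at least $\sqrt3\rho$ on two edges that meet at $120^\circ$. On disjoint edges it is at least $4L$, and it is comparable to $\rho$ by periodicity and scaling. The lattice distance $n$ obeys the same lower bound, so
\[
|E_{vv'}|\le C(C\delta)^{n-2}\le C(C\delta)^{n/3}\le C(C\delta)^{c\rho/3}.
\]
Adjusting $c$ and $C$ completes the proof.
\end{proof}

The leakage $E$ is small, but it does not tend to zero, because $\delta$ is fixed. We shall make each wire attenuate its signal by exactly a factor $\lambda$ per step, and show that all unwanted routes attenuate at a faster exponential rate. The order of choices matters. We first fix a small $\lambda\in(0,1/4)$, depending only on $p,R_\pm,K,\sigma$. We then require $\delta\le\delta_0$, where $\delta_0\le\lambda$ is small in terms of $\lambda$ and the same data. Put
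\[
\tau=\delta^2\lambda^{L-1}.
\]

\begin{lemma}\label{lem:wire}
The corrections $\kappa_v\in[-\kappa_*,\kappa_*]$ can be chosen so that the following holds. For each hub $\beta$ there is $\psi^\beta\in\mathbb R^{\mathcal V}$, equal to $1$ at $\beta$ and to $0$ at the other hubs, such that $S\psi^\beta$ vanishes at every repeater. For hubs $\alpha,\beta$, the numbers $W_{\alpha\beta}=\tau^{-1}(S\psi^\beta)(\alpha)$ satisfy:
\begin{itemize}
\item[(a)] if $\beta\to\alpha$ is a wire, then $W_{\alpha\beta}$ has the sign of that wire, and $c_1/2\le|W_{\alpha\beta}|\le2C_1$;
\item[(b)] otherwise $|W_{\alpha\beta}|\le C(2\lambda)^L$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: weights.} Fix a hub $\beta$, and call the wires that start at $\beta$ its \emph{own} wires. Assign a factor to each step between consecutive stations of the honeycomb. The factor is $\lambda$ for a forward step on an own wire, $2\lambda$ for a forward step on any other wire, and $\lambda^2$ for every other step. Let $m(v)$ be the largest product of factors over all walks from $\beta$ to $v$, so that $m(\beta)=1$.

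Only self-avoiding walks need to be considered. The first complete half-edge of such a walk contributes $\lambda^L$ if it is an own wire, and $\lambda^{2L}$ otherwise. Each later step contributes at most $2\lambda$. Consequently:
\begin{itemize}
\item[(W1)] $m(v_j)=\lambda^j$ on an own wire, for $0\le j\le L$;
\item[(W2)] $m(v_j)\ge2\lambda\,m(v_{j-1})$ on any other wire;
\item[(W3)] $m(\alpha)\le(2\lambda^2)^L$ if $\alpha\ne\beta$ is a hub at which no own wire ends;
\item[(W4)] $m(v)\le2\lambda^{L+1}$ if $v$ is a repeater on a wire that neither starts nor ends at $\beta$.
\end{itemize}
Moreover $m(v')\le\lambda^{-2\rho(v,v')}m(v)$, and at most $3^n$ stations $v'$ have $\rho(v,v')=n$. By Lemma \ref{lem:schur}, for small $\delta$,
\begin{equation}\label{Eest}
|\psi|\le m\ \text{ on }\mathcal V\quad\Longrightarrow\quad |E\psi|\le m\sum_{n\ge1}(3C\delta^c\lambda^{-2})^n\le\lambda^2m\ \text{ on }\mathcal V .
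\end{equation}

\emph{Step 2: trial profiles.} Let $(\kappa,d)$ range over the box defined by $|\kappa_v|\le\kappa_*$ for $v\in\mathcal V$ and by
\[
\frac{3|w_j|}{4\lambda}\le d_v\le\frac{5|w_j|}{4\lambda}\qquad\text{for each repeater }v=v_j .
\]
Give $\psi^\beta$ its prescribed values at the hubs. At the repeaters of the own wires put
\[
\psi^\beta(v_j)=\operatorname{sgn}(w_1\cdots w_j)\,\lambda^j .
\]
At all other repeaters require
\begin{equation}\label{other}
\psi^\beta(v)=d_v^{-1}\big((N+E)\psi^\beta\big)(v).
\end{equation}
If $|\psi|\le m$, then (W2) and \eqref{Eest} give, at these other repeaters,
\[
d_v^{-1}\big|((N+E)\psi)(v)\big|\le\Big(\frac23+\frac{4\lambda^3}{3c_1}\Big)m(v)\le\frac56\,m(v).
\]
Thus \eqref{other} is a fixed point equation for a contraction in the norm $\max|\psi|/m$. The prescribed values are bounded by $m$, by (W1). So there is a unique solution. It satisfies $|\psi^\beta|\le m$ and depends continuously on $(\kappa,d)$.

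\emph{Step 3: choice of the gains.} For $v\in\mathcal V$, let $\beta=v$ if $v$ is a hub, and let $\beta$ be the starting hub of the wire through $v$ otherwise. Define
\[
\tilde d_v=\frac{((N+E)\psi^\beta)(v)}{\psi^\beta(v)},\qquad
\tilde\kappa_v=\kappa_v+\frac{\mu_v}{\delta}\big(S_{vv}+\delta^2\tilde d_v\big).
\]
At a repeater $v=v_j$, (W1) and \eqref{Eest} give $\big|\tilde d_v-|w_j|/\lambda\big|\le\lambda^2$. At a hub, $|\tilde d_v|\le3C_1+1$. By Lemma \ref{lem:schur}, $\tilde\kappa_v=\chi_v+O(\delta/\lambda)$. Therefore $(\kappa,d)\mapsto(\tilde\kappa,\tilde d)$, with $\tilde d$ restricted to the repeaters, maps the box continuously into itself. By Brouwer's theorem it has a fixed point. There $D_{vv}=\tilde d_v$ on $\mathcal V$, and $\tilde d_v=d_v$ at the repeaters. By \eqref{DNE}, \eqref{other} and the definition of $\tilde d$, the vector $S\psi^\beta$ vanishes at $\beta$ and at all repeaters. In particular $W_{\beta\beta}=0$.

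\emph{Step 4: the hubs.} For $\alpha\ne\beta$ we have $W_{\alpha\beta}=\lambda^{1-L}((N+E)\psi^\beta)(\alpha)$. Suppose first that $\beta\to\alpha$ is a wire. Its last repeater contributes $\operatorname{sgn}(w_1\cdots w_L)|w_L|$. The at most two other wires that end at $\alpha$ contribute at most $4C_1\lambda^2$ in total, by (W4). The matrix $E$ contributes at most $\lambda^3$, by (W1) and \eqref{Eest}. This proves (a) for small $\lambda$. If there is no such wire, then (W2), (W3) and \eqref{Eest} give
\[
|W_{\alpha\beta}|\le\lambda^{1-L}\Big(\frac{3C_1}{2\lambda}+\lambda^2\Big)(2\lambda^2)^L\le C(2\lambda)^L .\qedhere
\]
\end{proof}

We fix these gains. Lemma \ref{lem:wire} concerns static responses. We next show that all modes other than those of the hubs decay at a rate that does not deteriorate as the wires get longer. Let $\iota$ be the inclusion of the hub coordinates $(q_\alpha)$ into the state space, and put
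\[
\cL_0=\cL-\tau\,\iota W\iota^\top .
\]
Constants written $C_\delta$ may also depend on $\delta$, but not on $\Gamma$, $L$ or the layout.

\begin{lemma}\label{lem:split}
There are a matrix $\Psi$ with one column for each hub, and a matrix $\Phi$ with one row for each hub, such that:
\begin{itemize}
\item[(a)] $\cL_0\Psi=0$, $\ \Phi\cL_0=0$, $\ \iota^\top\Psi=\Phi\iota=I$, and $\|\Psi-\iota\|+\|\Phi-\iota^\top\|=O(\lambda)$;
\item[(b)] the parts of the column $\Psi_\alpha$ and the row $\Phi_\alpha$ that belong to loops at distance at least $n$ from $\alpha$ have norm at most $C_\delta e^{-n/C_\delta}$;
\item[(c)] $\|e^{t\cL_0}X\|\le C_\delta e^{-t/C_\delta}\|X\|$ for all $X\in\ker\Phi$ and $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
Split $q=(q_\hh,q_\rr)$ into hubs and repeaters. The absolute row and column sums of $N+E$ are bounded, so $\|N+E\|\le C$. The entries of $D$ at the repeaters lie between $3c_1/(4\lambda)$ and $5C_1/(4\lambda)$. Hence, for small $\lambda$,
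\[
\|S_{\hh\rr}\|+\|S_{\rr\hh}\|\le C\delta^2,\qquad \|S_{\rr\rr}\|\le C\delta^2/\lambda,\qquad q_\rr^\top S_{\rr\rr}q_\rr\le-\frac{c_1\delta^2}{2\lambda}\|q_\rr\|^2 .
\]
So $\psi=-S_{\rr\rr}^{-1}S_{\rr\hh}$ and $S_{\hh\rr}S_{\rr\rr}^{-1}$ are both $O(\lambda)$. The columns of $\psi$ are the repeater parts of the vectors $\psi^\beta$, and therefore
\begin{equation}\label{schur2}
S_{\hh\hh}+S_{\hh\rr}\psi=\tau W .
\end{equation}

(a) Let $T$ be the principal submatrix of $\cL$ for the coordinates $(q_\rr,Y)$. The Schur complement of $\cL_{22}$ in $T$ is $S_{\rr\rr}$, so $\|T^{-1}\|\le C_\delta$. Write
\[
\cL=\begin{bmatrix}\ast&T_1\\T_2&T\end{bmatrix},\qquad
\Psi=\begin{bmatrix}I\\-T^{-1}T_2\end{bmatrix},\qquad
\Phi=\begin{bmatrix}I&-T_1T^{-1}\end{bmatrix}.
\]
Eliminating first $Y$ and then $q_\rr$, we see from \eqref{schur2} that the Schur complement of $T$ in $\cL$ is $\tau W$. Hence $\cL\Psi=\tau\iota W$ and $\Phi\cL=\tau W\iota^\top$, which gives the identities in (a). The $q_\rr$-parts of $\Psi$ and $\Phi$ are $\psi$ and $-S_{\hh\rr}S_{\rr\rr}^{-1}$. Their $Y$-parts are $O(\delta)$. This gives the estimate.

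(b) We use the familiar decay of inverses of band matrices \cite{DMS}. The series
\[
T^{-1}=\|T\|^{-2}\sum_{n\ge0}\big(I-\|T\|^{-2}T^\top T\big)^nT^\top
\]
converges geometrically, with ratio at most $1-1/C_\delta$. Its $n$-th term connects only loops at distance at most $2n+1$. Since $T_1$ and $T_2$ connect only equal or adjacent loops, (b) follows.

(c) Along a solution of $\dot X=\cL_0X$, put $\tilde q=q_\rr-\psi q_\hh$ and $\tilde Y=Y+\cL_{22}^{-1}\cL_{21}q$. By \eqref{schur2},
\[
\dot q_\hh=S_{\hh\rr}\tilde q+O(\delta)\tilde Y,\qquad \dot q_\rr=S_{\rr\rr}\tilde q+O(\delta)\tilde Y .
\]
Using $\delta\le\lambda$, we obtain
\[
\dot{\tilde q}=(S_{\rr\rr}-\psi S_{\hh\rr})\tilde q+O(\delta)\tilde Y,\qquad
\dot{\tilde Y}=(J_{22}+O(\delta))\tilde Y+O(\delta^2)\tilde q .
\]
For small $\lambda$, the symmetric part of $S_{\rr\rr}-\psi S_{\hh\rr}$ is at most $-\delta^2I$. Let $\Pi$ be the block diagonal solution of $J_{22}^\top\Pi+\Pi J_{22}=-I$. It is uniformly bounded and uniformly positive definite. The Lyapunov function $V=\|\tilde q\|^2+\delta^{-1}\tilde Y^\top\Pi\tilde Y$ satisfies
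\[
\dot V\le-2\delta^2\|\tilde q\|^2+C\delta\|\tilde q\|\|\tilde Y\|-\frac1{2\delta}\|\tilde Y\|^2\le-V/C_\delta
\]
for small $\delta$. The norm of $X-\Psi q_\hh$ is comparable to that of $(\tilde q,\tilde Y)$, so it decays exponentially. Finally, $\ker\Phi$ is invariant, and on it we have $\Phi\Psi q_\hh=-\Phi(X-\Psi q_\hh)$ with $\Phi\Psi=I+O(\lambda)$. Thus $q_\hh$ decays in the same way.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For every $\sigma>0$ there are $B,\delta_0>0$, depending only on $p,R_\pm,K,\sigma$, with the following property. Let $0<\delta\le\delta_0$, let $F$ be a $C^1$ vector field on a closed connected manifold $\cX$, and let $\varepsilon>0$. Then there is a radius $\varrho$ such that every $\delta$-network containing all the lattice sites of a disc of radius $\varrho$ admits positive gains and constant set points with
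\[
R_i-\sigma<k_i<B,\qquad |r_i|<B\qquad(i\in\Gamma),
\]
for which the closed-loop system \eqref{sys} emulates $(\cX,F,\varepsilon)$.
\end{theorem}

\begin{proof}
Fix $\delta\le\delta_0$ and take the layout of Lemma \ref{lem:layout}. It suffices to show that every sequence of $\delta$-networks containing discs of radii tending to infinity has a member that can be tuned as claimed. Along such a sequence we place the layout with even values $L\to\infty$, and we apply Lemmas \ref{lem:wire} and \ref{lem:split}. The number of hubs is fixed, the distance between distinct hubs is at least $2L$, and $\tau\to0$.

\emph{Step 1: limiting coefficients.} Let $n_\alpha$ be the state vector that is a unit displacement of $y_\alpha$, and let $\upsilon_\alpha(X)$ be the $y_\alpha$-component of $X$. Consider the numbers
\[
\Phi_\alpha\Psi_\beta,\qquad \Phi_\alpha n_\beta,\qquad \upsilon_\alpha(\Psi_\beta),\qquad \Phi_\alpha Q(\Psi_\beta,\Psi_{\beta'}),
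\]
where $Q(\cdot,\cdot)$ is the symmetric bilinear map associated with $Q$. This map acts loop by loop, so its norm is bounded independently of $\Gamma$. By Lemma \ref{lem:split}(b), each of the numbers above tends to zero unless all its indices coincide. By Lemmas \ref{lem:loop} and \ref{lem:split}(a), the values with equal indices are, respectively,
\[
1+O(\lambda),\qquad \frac1{\mu_\alpha}+O(\lambda),\qquad 1+O(\lambda),\qquad -\frac{3a}{\mu_\alpha}+O(\lambda).
\]
Pass to a subsequence along which these values and the matrix $W$ converge. Denote the four limits by $M_\alpha$, $M'_\alpha$, $M''_\alpha$ and $-c_\alpha$. Since $\lambda$ is small, $M_\alpha,M_\alpha',M_\alpha''$ and $c_\alpha$ are all positive. By Lemma \ref{lem:wire}, the limit $W^\infty$ is nonzero with the prescribed sign on each wire, and its other entries vanish. Lemma \ref{lem:layout} gives numbers $\hat b_\alpha,\hat\theta_\alpha$ for which \eqref{hubs}, with the coefficients $M_\alpha$, $c_\alpha$ and $W^\infty$, emulates the target.

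\emph{Step 2: final tuning of the hubs.} Put $b'_\alpha=\hat b_\alpha/M'_\alpha$ and $\theta'_\alpha=\hat\theta_\alpha/(M'_\alpha M''_\alpha)$. At each hub, replace $k_\alpha$ by $k_\alpha-\tau\theta'_\alpha$. Then choose $r_\alpha$ so that the right side of the $y_\alpha$-equation equals $\tau^2b'_\alpha$ at $(\bar x,\bar y,\bar z)$. These changes of gains and set points tend to zero along the sequence. Equation \eqref{dev} becomes exactly
\[
\dot X=\cL_0X+\tau^2\cG(X/\tau),\qquad
\cG(U)=\iota W\iota^\top U+Q(U)+\sum_\alpha\big(b'_\alpha+\theta'_\alpha\upsilon_\alpha(U)\big)n_\alpha .
\]

\emph{Step 3: reduction.} Since $\Phi\Psi$ is invertible, we can write $X=\tau(\Psi q+Z)$, where $q$ is now indexed by the hubs and $Z\in\ker\Phi$. By Lemma \ref{lem:split}(a),
\begin{align*}
\dot q&=\tau\,(\Phi\Psi)^{-1}\Phi\,\cG(\Psi q+Z),\\
\dot Z&=\cL_0Z+\tau\big(I-\Psi(\Phi\Psi)^{-1}\Phi\big)\cG(\Psi q+Z).
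\end{align*}
The expressions multiplied by $\tau$ are quadratic maps with uniformly bounded norms. By Lemma \ref{lem:split}(c), and because $\delta$ is fixed, $\cL_0$ is exponentially stable on $\ker\Phi$ uniformly along the sequence. We also have $\Phi\iota W\iota^\top\Psi=W$. So by Step 1, the $\alpha$-th component of $(\Phi\Psi)^{-1}\Phi\,\cG(\Psi q)$ converges, coefficient by coefficient, to
\[
\frac1{M_\alpha}\Big(\hat b_\alpha+\hat\theta_\alpha q_\alpha-c_\alpha q_\alpha^2+\sum_{\beta\to\alpha}W^\infty_{\alpha\beta}q_\beta\Big).
\]
This is the field \eqref{hubs}. By Lemma \ref{lem:mfd}(c), all late members of the subsequence emulate the target.

\emph{Step 4: bounds.} Outside $\mathcal V$ the gain is $k_*>R_+$. Take $\delta_0\le a^2/(2\kappa_*)$. Then, for late members, $|k_v-R_v|<4a^2\le\min\{\sigma,R_-/2\}$ on $\mathcal V$. So all gains exceed $R_i-\sigma$ and lie between $R_-/2$ and a constant. The operating point is bounded by a constant. By \eqref{setpoint}, so are the set points. This defines $B$.
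\end{proof}

Theorems \ref{thm:above} and \ref{thm:main} can be applied to the same networks, with the same $\sigma$ and $B$. They show that, for weak coupling, the bound $k_i=R_i$ separates controllers that allow only steady flow from controllers that allow every kind of motion. Any behavior that survives small $C^1$ perturbations is reproduced in the lattice. Hyperchaos is one example.

\begin{corollary}\label{cor}
Let $\sigma,B,\delta$ be as in Theorem \ref{thm:main}, and let $n\ge1$. Every $\delta$-network that contains a sufficiently large disc has a nonempty open set of gains and set points, within the bounds of that theorem, for which \eqref{sys} has a transitive uniformly hyperbolic attractor with an $n$-dimensional unstable bundle. Every ergodic invariant measure on this attractor has exactly $n$ positive Lyapunov exponents.
\end{corollary}

\begin{proof}
Let $F$ generate the suspension of the automorphism of the $2n$-torus given by $n$ copies of $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. This is a transitive Anosov flow with unstable dimension $n$. By structural stability \cite{KH}, the same holds for all fields that are $C^1$-close to $F$. Apply Theorem \ref{thm:main} with a small $\varepsilon$. The $C^1$ diffeomorphism $\pi|_\cY$ transfers the hyperbolic splitting to $\cY$, and the directions normal to $\cY$ are contracting. Openness follows from Lemma \ref{lem:mfd}(a).
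\end{proof}

The construction uses both kinds of coupling. Without thermal coupling, \eqref{wexact} shows that $w(v,v')$ and $w(v',v)$ are both positive. Without momentum coupling, it gives $\mu_vw(v,v')=\mu_{v'}w(v',v)$. In neither case is there a one-way link of the kind in Lemma \ref{lem:link}. Thus the thermal coupling, which does not enter the gain bounds of \cite{DW1,DW2}, plays an essential part in our construction just below them.

\section{Conclusions}\label{sec5}

We have examined decentralized proportional control with constant set points on a triangular lattice of loop thermosyphons whose momentum and thermal couplings are weak and comparable. Bounded gains that exceed the Rayleigh numbers by a fixed margin lead to a single globally stable steady flow. Once some gains may lie slightly below the Rayleigh numbers, one lattice with fixed physical parameters can emulate every flow on a closed manifold, provided that a large enough patch is used. In particular, the controlled lattice supports robust hyperchaos of every order.

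The second result is an existence theorem. The tuning uses the values of the physical parameters, the emulated motion is slow and of small amplitude, and the invariant manifold is only shown to attract locally. We have not estimated the size of the patch. The proof also needs room in two dimensions, so it does not cover the three-loop system or a tandem. Whether long tandems, or lattices with strong coupling, can emulate all flows remains open.

\begin{thebibliography}{99}

\bibitem{Wu} Y. Wu, On the modeling and control of coupled multi-loop thermosyphons, in \emph{Proceedings of the American Conference on Applied Mathematics}, Puerto Morelos, 2011.

\bibitem{DW1} N. K. Dey and Y. Wu, Decentralized disturbance rejection control of triangularly coupled loop thermosyphon system, \emph{Actuators} 14 (2025), no. 11, 532; arXiv:2510.15197.

\bibitem{DW2} N. K. Dey and Y. Wu, Stability analysis of decentralized adaptive control of laterally coupled multi-loop thermosyphon system with unknown system parameters, arXiv:2609.27237, 2026.

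\bibitem{Po} P. Pol\'a\v cik, High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations, \emph{J. Differential Equations} 119 (1995), 24--53.

\bibitem{DP} E. N. Dancer and P. Pol\'a\v cik, Realization of vector fields and dynamics of spatially homogeneous parabolic equations, \emph{Mem. Amer. Math. Soc.} 140 (1999), no. 668.

\bibitem{Va1} S. A. Vakulenko, Dissipative systems generating any structurally stable chaos, \emph{Adv. Differential Equations} 5 (2000), 1139--1178.

\bibitem{VR} S. Vakulenko and O. Radulescu, Flexible and robust patterning by centralized gene networks, arXiv:1110.4724, 2011.

\bibitem{Va2} S. Vakulenko, Complex attractors and patterns in reaction--diffusion systems, \emph{J. Dynam. Differential Equations} 30 (2018), 175--207.

\bibitem{Ku} S. P. Kuznetsov, Some lattice models with hyperbolic chaotic attractors, arXiv:1909.01896, 2019.

\bibitem{HI} F. C. Hoppensteadt and E. M. Izhikevich, \emph{Weakly Connected Neural Networks}, Springer, 1997.

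\bibitem{Sh} C. E. Shannon, Mathematical theory of the differential analyzer, \emph{J. Math. Phys. MIT} 20 (1941), 337--354.

\bibitem{Mc} W. F. McColl, Planar crossovers, \emph{IEEE Trans. Comput.} C-30 (1981), 223--225.

\bibitem{HPS} M. W. Hirsch, C. C. Pugh and M. Shub, \emph{Invariant Manifolds}, Lecture Notes in Math. 583, Springer, 1977.

\bibitem{Fe} N. Fenichel, Geometric singular perturbation theory for ordinary differential equations, \emph{J. Differential Equations} 31 (1979), 53--98.

\bibitem{He} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{KH} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}, Cambridge University Press, 1995.

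\end{thebibliography}

\end{document}
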